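\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\Fw}{\operatorname{Fw}}
\newcommand{\Bw}{\operatorname{Bw}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\dn}{\operatorname{down}}
\newcommand{\Oh}{\mathcal{O}}

\title{Optimal Non-Local Codec Placement\\ with Parameter Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressed machine learning model pays for every encoding and decoding operator left in its computational graph.
Spallanzani recently showed how to place these codecs in linear time so that the graph splits into weakly connected subgraphs, each with an absolute dominator at which a shared codec can be learned.
That theorem makes no optimality claim, and it covers only commutation rules that equate codec parameters.
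This paper removes both limitations.
For rules given by arbitrary relations between parameters, the algorithm presented here simultaneously minimizes the number of subgraphs and the codec traffic, among all placements in which each subgraph derives its parameters from one dominating port block.
Minimizing the number of subgraphs takes linear time for the original rules and for group, finite, affine, and routing rules, which include products of scales and concatenation of block-quantized tensors.
Minimizing traffic needs at most one further minimum $s$--$t$ cut, and is in general as hard as computing one.
The earlier algorithm can re-encode an unbounded factor more items than the optimum, already on six operators.
\end{abstract}

\section{Rationale}

Running a machine learning model on low-bitwidth hardware requires encoder-decoder (\textbf{codec}) operators whose parameters, such as quantization scales, are learned from data.
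When two adjacent operators use different parameters, the array between them must be decoded and encoded again.
A compiler therefore wants large subgraphs governed by one learned set of parameters, and it wants their boundaries to fall on small arrays.

These are different goals.
Suppose that an array has two consumers, one of which enlarges it $N$-fold and passes the result to a concatenation with an unrelated array.
If each codec is to be learned at a node that sees all of its traffic, the codec must change somewhere before the concatenation.
Changing it before or after the enlargement gives the same number of subgraphs, but the second choice re-encodes $N$ times as many items.

Compilers commonly remove conversions by local rewriting~\citep{glow} or by propagating labels and resolving conflicts locally~\citep{polyq}.
The closest earlier result, and the strongest guarantee I know for this problem, is due to Spallanzani~\citep[Theorems 1 and 2]{spallanzani}.
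Given a table stating which ports of each operator must share a codec, that algorithm partitions the edges, in time $\Oh(|V|+|E|)$, into weakly connected subgraphs with one codec each.
Every subgraph has an \textbf{absolute dominator}, that is, a last node among those lying on all of its entry-exit paths.
The number of subgraphs is not claimed to be minimum, and array sizes play no part in the algorithm.
The same paper asks which transformations of codec parameters preserve its guarantees, and mentions products of scales and concatenation of block-quantized tensors as examples.

This paper keeps connectedness and absolute dominance and adds three guarantees.
\begin{enumerate}
\item The number of subgraphs is minimum.
\item The same placement minimizes any prescribed nonnegative additive codec cost.
\item The rules may be arbitrary relations between parameters.
A class of rules admits linear-time minimization of the number of subgraphs exactly when plain forward propagation and plain backward propagation each take linear time.
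Both examples above belong to classes with linear-time propagation.
\end{enumerate}

Several ingredients have classical origins.
The markers, the port blocks, and the use of one forward and one backward pass come from~\citep{spallanzani}.
For rules that only equate parameters, the backward cones used below are essentially the maximum fanout-free cones of Cong and Ding~\citep{cong}, and merging cones resembles the confluent contractions of Levy and Low~\citep{levy}.
The cores used below are analogues of classes of nodes that dominate and postdominate one another~\citep{agrawal,johnson}.
The linearization of the cost is familiar from retiming~\citep{leiserson}, and the passage between closed sets and cuts is due to Rhys~\citep{rhys} and Picard~\citep{picard}.
The new ingredients are an exchange property that holds for arbitrary rules (Theorem~\ref{thm:exchange}) and the resulting description of all minimum placements (Theorem~\ref{thm:structure}).

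\section{The algorithm}\label{sec:algorithm}

The input is a directed acyclic multigraph $G=(V,E)$ of operators, a commutation table $\mathfrak C$, and costs $w$.
Algorithm~\ref{alg:place} has four steps:
\begin{enumerate}
\item build the graph of port blocks;
\item propagate parameters symbolically, once forward and once backward;
\item match the two results to find the cores;
\item assign each block to a core.
\end{enumerate}

\begin{algorithm}[h]
\caption{$X\gets place(G,\mathfrak C,w)$}\label{alg:place}
\begin{algorithmic}
\State $D\gets build\_blocks(G,\mathfrak C)$
\State $\alpha\gets sweep(D)$; \quad $\omega\gets sweep(D\text{ reversed})$
\State $(\up,\dn)\gets find\_cores(\alpha,\omega)$
\State \Return $assign\_blocks(D,\up,\dn,w)$
\end{algorithmic}
\end{algorithm}

The first step sets up the optimization problem.
Each edge of $G$ joins an output port to an input port, and each input port has one edge.
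Ports without edges are discarded.
The compression policy gives each port $p$ a \textbf{type}, consisting of its source data type, its target data type, and a set $\Theta_p$ of codec parameters.
The table partitions the ports of each operator into \textbf{blocks} and gives each block $b$ a \textbf{rule}
\[
\emptyset\ne R_b\subseteq\prod_{p\in b}\Theta_p ,
\]
the set of parameter tuples that the block supports.
An \textbf{identity rule} has ports of one type and requires all their parameters to be equal.
The setting of~\citep{spallanzani} is the one in which all rules are identity rules.

The \textbf{marked graph} $\widehat G$ has an output marker after each output port and an input marker before each input port.
Thus each edge of $G$ becomes a path from an operator through an output marker and an input marker to an operator.
The edges leaving an output marker carry one array.
They form an additional \textbf{fan-out block}, which has one input port, one output port per consumer, and the identity rule on the producer's type.
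Every edge of $\widehat G$ now belongs to one block, and every marker leads from one block to another.
The \textbf{block graph} $D$ has the blocks as vertices and the markers as arcs.
An arc is \textbf{forced} if the two ports that it joins differ in type.
Tuples at the ends of an unforced arc \textbf{agree} on it if they give these two ports the same parameter.

A \textbf{placement} is a set $X$ of arcs that includes all forced arcs; these are the markers at which a codec is materialized.
Each marker $m$ has a cost $w(m)\ge0$, and $w(X)$ is the sum of the costs in $X$.
The \textbf{regions} of $X$ are the weak components of $D-X$.
A block is an \textbf{entry} of its region if it has no in-arc or has an in-arc in $X$.
It is an \textbf{exit} if it has no out-arc or has an out-arc in $X$.
A block $c$ is a \textbf{center} of its region if two conditions hold.
\begin{itemize}
\item[(C1)] Every path of $D-X$ from an entry to an exit of the region contains $c$.
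\item[(C2)] Every $\theta\in R_c$ propagates uniquely through the region.
That is, when the strict descendants of $c$ in $D-X$ are visited in topological order, each has exactly one tuple that agrees on its in-arcs with the tuples already chosen.
The same holds for the strict ancestors, with reverse order and out-arcs.
\end{itemize}
A placement is \textbf{admissible} if every region has a center.
Condition (C1) is absolute dominance, read along the port blocks through which codecs commute.
Condition (C2) says that the parameters learned at the center determine all the others.
It is automatic for identity rules.

The second step finds how far a choice of parameters propagates.
The \textbf{forward cone} $\Fw(c)$ and maps $\varphi_{c,v}\colon R_c\to R_v$, for $v\in\Fw(c)$, are defined in topological order.
The cone contains $c$, and $\varphi_{c,c}$ is the identity.
A block $v\ne c$ belongs to the cone if
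\begin{itemize}
\item $v$ has at least one in-arc, and all its in-arcs are unforced and start in $\Fw(c)$; and
\item for every $\theta\in R_c$, exactly one tuple of $R_v$ agrees with $\varphi_{c,u}(\theta)$ on every in-arc $u\to v$.
\end{itemize}
This tuple is $\varphi_{c,v}(\theta)$.
Testing the second condition and producing the map is called a \textbf{rule evaluation}.
The \textbf{backward cone} $\Bw(c)$ and its maps $\psi_{c,v}$ are defined in the same way with the arcs reversed.
Fix a topological order of $D$.
The step computes, for each block $v$,
\[
\alpha(v)=\text{the first }c\text{ with }v\in\Fw(c),\qquad
\omega(v)=\text{the last }c\text{ with }v\in\Bw(c).
\]

The third step lists the \textbf{cores}, which are the pairs $(a_k,z_k)$, $k=1,\dots,K$, with
\[
\omega(a_k)=z_k\qquad\text{and}\qquad\alpha(z_k)=a_k .
\]
It sets $\up(v)=k$ if $\alpha(v)=a_k$, and $\dn(v)=k$ if $\omega(v)=z_k$.
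At least one of these labels turns out to be defined at every block.
A block is \textbf{free} if both are defined and they differ.
Otherwise it is \textbf{pinned} to its only label.

The fourth step decides which free blocks take their upstream label.
A set $Y$ of free blocks is \textbf{closed} if it contains every free in-neighbor of each of its members.
The \textbf{excess} $d(v)$ of a block is the cost of its out-arcs minus the cost of its in-arcs.
The step finds a closed set $Y$ of least total excess.
It labels the blocks in $Y$ by $\up$, the other free blocks by $\dn$, and the pinned blocks by their only label.
It returns the set $X_Y$ of arcs whose ends have different labels.

The running time depends on how the rules are represented.
Four classes are treated explicitly, with group and field operations and equality tests at unit cost.
\begin{itemize}
\item \textbf{Group rules.} Each parameter set $\Theta$ carries a faithful group action, and each rule has the form $\{(g_p\theta)_{p\in b}:\theta\in\Theta\}$ for given group elements $g_p$.
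Identity rules are the case of trivial groups.
\item \textbf{Finite rules.} The parameter sets are finite. They and the non-identity rules come from a fixed finite list, which is otherwise arbitrary.
\item \textbf{Affine rules.} Parameters are vectors of bounded length over a field. Each non-identity rule is an affine subspace on a bounded number of ports.
In logarithmic coordinates this includes $s_{\rm out}=s_{\rm weight}\,s_{\rm feature}$.
\item \textbf{Routing rules.} Parameters are vectors of any length over a set with at least two elements. A rule partitions the coordinates of its ports into classes that must be equal.
This includes concatenating, splitting, slicing, and permuting vectors of block scales.
Let $L$ be the total number of coordinates on the ports of $D$.
\end{itemize}

\begin{theorem}\label{thm:main}
For arbitrary rules and nonnegative costs, Algorithm~\ref{alg:place} returns an admissible placement with the following properties.
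\begin{itemize}
\item Its regions partition the edges of $\widehat G$ into weakly connected subgraphs, each with an absolute dominator.
Under identity rules, each subgraph has one type and one codec.
\item It has exactly $K=|\{a:\alpha(\omega(a))=a\}|$ regions, and no admissible placement has fewer.
\item No admissible placement has smaller cost.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:place} uses $\Oh(|V|+|E|)$ graph operations, at most two rule evaluations per block, and at most one minimum $s$--$t$ cut on $\Oh(|E|)$ arcs.
\begin{itemize}
\item Apart from the cut, the time is $\Oh(|V|+|E|)$ for identity, group, finite, and affine rules, and $\Oh(|V|+|E|+L)$ for routing rules.
\item No cut is computed unless some free block has negative excess.
In particular, none is computed when only the number of regions matters ($w=0$).
\end{itemize}
\end{theorem}

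With polynomially bounded integer capacities, a minimum cut on $m$ arcs takes deterministic time $m^{1+o(1)}$~\citep{brand}.
A recent preprint gives expected time $m\log^{\Oh(1)}m$~\citep[Corollary 5.1]{nearlinear}.
The next theorem shows that neither the sweeps nor the cut can be avoided.

\begin{theorem}\label{thm:tight}
The following converses hold.
\begin{itemize}
\item Let $\mathcal T$ be a class of rules that contains the identity rules on all its types.
An admissible placement with the fewest regions can be found in time $\Oh(|V|+|E|)$ on all graphs with rules in $\mathcal T$ if and only if $\alpha$ and $\omega$ can.
\item Minimum $s$--$t$ cut in directed graphs with integer capacities reduces in linear time to finding a cheapest admissible placement.
The reduction uses only identity rules, and the cost of each marker is the number of items that cross it.
\end{itemize}
\end{theorem}

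\section{Evaluation}

The comparison in this section is analytic; no experiments were run.
Its proofs are in Appendix~\ref{app:eval}.

Two measures in~\citep{spallanzani} depend on the placement.
The number of \emph{codec items} is $w(X)$ when each marker is charged for the items that its codec processes.
\emph{Traffic} counts the operand bytes read by all operators.
Once the policy fixes the types, only the reads of the materialized codecs vary, so traffic is a constant plus $w(X)$ for another choice of $w$.
Theorem~\ref{thm:main} therefore minimizes either measure exactly.

Under identity rules, the algorithm of~\citep{spallanzani}, read on the block graph, returns $X_\Phi$, where $\Phi$ is the set of all free blocks (Theorem~\ref{thm:greedy}).
So its number of regions is in fact minimum, which was not previously established.
Its cost can be far from minimum.
Suppose that costs are item counts and no free block outputs fewer items than it reads.
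Then $X_\Phi$ is a \emph{most} expensive admissible placement with $K$ regions, whereas Algorithm~\ref{alg:place} finds a cheapest one in linear time.
On the six-operator example of Section~1, with an input of $n$ items, the two algorithms re-encode $Nn$ and $n$ items respectively.

Transformation rules also reduce the number of regions by an unbounded factor.
Take a chain of $n$ operators that each multiply by $2$, under linear quantization.
None of them commutes with a fixed codec, so a table of identity rules separates their ports and yields $n+1$ regions.
The group rule $s_{\rm out}=2s_{\rm in}$ yields one.

\section{Discussion}

Absolute dominance leaves little freedom in a minimum placement.
Whatever the rules are, the cores fix the number of regions, and each block can join at most two of them.
Transformations therefore need no arbitration beyond their evaluation in the two directions.

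The guarantees take the types and the rules as given.
They concern the structure and cost of the placement and say nothing about the accuracy of the learned codecs.
When a rule is not invertible, parameters must be learned at the center.
Its node lies on every entry-exit path, but it may precede the absolute dominator.

Theorem~\ref{thm:limits} marks three limits of the result.
Some restriction on the rules is needed for efficiency, since rules given by Boolean circuits make minimization coNP-hard.
Dropping uniqueness from (C2) makes it NP-hard for a fixed finite table.
Finally, connectivity and dominance could be measured on whole operators, so that a subgraph may pass between ports that the table does not relate.
The placements found here satisfy that weaker requirement too, but minimizing over all colorings that satisfy it is NP-hard even for identity rules.

This paper does not address choosing the types jointly with the placement, which could reduce traffic further.

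\begin{thebibliography}{99}
\bibitem{agrawal} H.~Agrawal. Dominators, super blocks, and program coverage. \emph{POPL}, 1994.
\bibitem{brand} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}, 2023. arXiv:2309.16629.
\bibitem{cong} J.~Cong and Y.~Ding. On area/depth trade-off in LUT-based FPGA technology mapping. \emph{IEEE Transactions on VLSI Systems}, 2(2), 1994.
\bibitem{garey} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3), 1976.
\bibitem{johnson} R.~Johnson, D.~Pearson, and K.~Pingali. The program structure tree: computing control regions in linear time. \emph{PLDI}, 1994.
\bibitem{leiserson} C.~E. Leiserson and J.~B. Saxe. Retiming synchronous circuitry. \emph{Algorithmica}, 6, 1991.
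\bibitem{levy} H.~Levy and D.~W. Low. A contraction algorithm for finding small cycle cutsets. \emph{Journal of Algorithms}, 9(4), 1988.
\bibitem{nearlinear} \emph{Maximum Flow and Minimum-Cost Flow in Near-Linear Time}. Preprint, arXiv:2612.21496, 2026.
\bibitem{polyq} H.~Oh et al. PolyQ: codesigning end-to-end quantization framework for scalable edge CPU LLM inference. arXiv:2607.14618, 2026.
\bibitem{picard} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 22(11), 1976.
\bibitem{rhys} J.~M.~W. Rhys. A selection problem of shared fixed costs and network flows. \emph{Management Science}, 17(3), 1970.
\bibitem{glow} N.~Rotem et al. Glow: graph lowering compiler techniques for neural networks. arXiv:1805.00907, 2018.
\bibitem{spallanzani} M.~Spallanzani. Linear-time non-local codec placement for machine learning model compression. arXiv:2610.14703, 2026.
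\end{thebibliography}

\appendix

\section{Pseudocode \& proofs}

\subsection*{Notation}

Paths are directed and may have length zero.
A block counts as its own ancestor and descendant unless the word ``strict'' is used.
A \emph{source} is an operator with a single output port and no inputs, and a \emph{sink} is an operator with a single input port and no outputs; both have identity rules.
A block $r$ is a \textbf{forward root} if $\alpha(r)=r$, and a \textbf{backward root} if $\omega(r)=r$.
Put
\[
H(c)=\Fw(c)\cup\Bw(c).
\]

Each block of $\Fw(c)\setminus\{c\}$ has an in-neighbor, and all its in-neighbors lie in $\Fw(c)$.
Walking backward gives two facts.
\begin{itemize}
\item[(P1)] Each block of $\Fw(c)$ is reached from $c$ by a path inside $\Fw(c)$.
\item[(P2)] A path that ends in $\Fw(c)$ and avoids $c$ lies entirely in $\Fw(c)$.
\end{itemize}
The general statements about cones use only that $D$ is a finite acyclic graph with rules.
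Each therefore has a \emph{mirror image}, obtained by reversing all arcs, which is cited under the same name.

\subsection*{Place}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:roots} and~\ref{thm:cores}, the algorithm computes the cores and gives every block a label.
By Theorem~\ref{thm:structure}, its output $X_Y$ is admissible and has the minimum number $K$ of regions.
Theorem~\ref{thm:subgraphs} gives the statement about $\widehat G$, and Theorem~\ref{thm:cost} gives minimum cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Theorems~\ref{thm:size}, \ref{thm:sweeptime}, and~\ref{thm:cost} bound the first, second, and fourth steps.
The third step does constant work per block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Given $\alpha$ and $\omega$, the placement $X_\emptyset$ takes linear time to compute and has the fewest regions.
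The converse is Theorem~\ref{thm:sweepsneeded}.
The second statement is Theorem~\ref{thm:cutneeded}.
\end{proof}

\subsection*{Build blocks}

The procedure $build\_blocks$ constructs $\widehat G$ and $D$ as described in Section~\ref{sec:algorithm}.

\begin{theorem}\label{thm:size}
The graph $D$ is acyclic, has at most $3|E|$ blocks and $2|E|$ arcs, and can be built in time $\Oh(|V|+|E|)$.
\end{theorem}

\begin{proof}
There are $|E|$ input ports and at most $|E|$ output ports in $G$.
Each port contributes one marker and lies in one operator block, and each output port contributes one fan-out block.
One scan of the ports builds $D$.
A cycle in $D$ would give a closed walk in $G$.
\end{proof}

\begin{theorem}\label{thm:shape}
Let $S$ be a region of a placement $X$.
A block $c$ is a center of $S$ if and only if $S=U\cup W$ for sets with $c\in U\subseteq\Bw(c)$ and $c\in W\subseteq\Fw(c)$ such that
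\begin{itemize}
\item[(S1)] every out-arc of a block in $U\setminus\{c\}$ lies outside $X$ and ends in $U$;
\item[(S2)] every in-arc of a block in $W\setminus\{c\}$ lies outside $X$ and starts in $W$.
\end{itemize}
In that case all entries of $S$ lie in $U$.
Moreover, (C1) alone implies that no arc of $X$ has both ends in $S$.
\end{theorem}

\begin{proof}
Assume (C1), and let $U$ and $W$ be the ancestors and the descendants of $c$ in $D-X$.
A block that is not an entry has an in-arc outside $X$, and a block that is not an exit has an out-arc outside $X$.
Hence every block of $S$ lies on an entry-exit path, and $S=U\cup W$.

Let $u\in U\setminus\{c\}$.
By acyclicity, a path from an entry to $u$ avoids $c$.
So $u$ is not an exit: it has out-arcs, and none is in $X$.
If one of them ended in $W\setminus\{c\}$, the path could be continued to an exit while still avoiding $c$.
This gives (S1), and (S2) is its mirror image.
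Condition (C2) now says exactly that $U\subseteq\Bw(c)$ and $W\subseteq\Fw(c)$.
An arc inside $S$ that is covered by neither (S1) nor (S2) would lead from $W$ to $U$ and close a cycle.
So no arc inside $S$ belongs to $X$.

Conversely, let $U$ and $W$ be as in the statement.
Blocks of $U\setminus\{c\}$ have out-arcs, so by (S1) they are strict ancestors of $c$ in $D-X$ and are not exits.
Likewise, blocks of $W\setminus\{c\}$ are strict descendants and are not entries.
An entry-exit path thus starts in $U$ and ends in $W$.
Since $U\cap W=\{c\}$, (S1) makes it pass through $c$.
The inclusions in the cones give (C2).
\end{proof}

\begin{theorem}\label{thm:subgraphs}
Let $S$ be a region with a center $c$.
The edges of $\widehat G$ in the blocks of $S$ span a weakly connected subgraph $\widehat G_S$ with an absolute dominator, which can be found in time linear in the size of $\widehat G_S$.
Under identity rules, all ports in $S$ have the same type and receive the same parameter.
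\end{theorem}

\begin{proof}
The edges of a block form a star around one node, which is its operator or, for a fan-out block, its output marker.
Two blocks joined by an arc share that marker.
Hence $\widehat G_S$ is weakly connected.

Let $n$ be the node of $c$, and take $U,W$ from Theorem~\ref{thm:shape}.
Call an edge \emph{early} if it belongs to a block of $U\setminus\{c\}$, or belongs to $c$ and enters $n$.
Call the other edges of $\widehat G_S$ \emph{late}.
An edge of a block $u\in U\setminus\{c\}$ can be continued within $u$ to the marker of an out-arc of $u$, and by (S1) this marker leads into another block of $U$.
Repeating this, the head of every early edge reaches $n$ in $\widehat G_S$.
In the same way, by (S2), the tail of every late edge is reached from $n$ in $\widehat G_S$.

Consider a path of $\widehat G_S$ from a node of in-degree zero to a node of out-degree zero.
If its first edge is late, it starts at $n$.
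If its last edge is early, it ends at $n$.
Otherwise an early edge is followed by a late edge.
Their common node both reaches $n$ and is reached from $n$, so it equals $n$.
Thus some node lies on all such paths.
The nodes with this property are totally ordered by reachability, and the last is the absolute dominator.

To find it, add a first node joined to all nodes of in-degree zero and a last node joined from all nodes of out-degree zero.
Every edge now lies on a path between the two added nodes.
A node is therefore on all these paths exactly when no edge jumps over it in a topological order, which one scan decides.

The final claim holds because identity rules and unforced arcs both preserve the type and the parameter.
\end{proof}

\subsection*{Sweep}

\begin{algorithm}[h]
\caption{$root\gets sweep(D)$}\label{alg:sweep}
\begin{algorithmic}[1]
\For{each block $v$ in topological order}
  \State $root[v]\gets v$; represent $\varphi_{v,v}$
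  \If{$v$ has in-arcs, none is forced, and all their tails have the same root $r$}
    \If{the rule evaluation at $v$ relative to $r$ succeeds}
      \State $root[v]\gets r$; store $\varphi_{r,v}$
    \EndIf
  \EndIf
\EndFor
\State \Return $root$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:roots}
If $v\in\Fw(c)$, then $\Fw(v)\subseteq\Fw(c)$ and $\alpha(v)=\alpha(c)$.
Every value of $\alpha$ is a forward root, and $\Fw(r)=\alpha^{-1}(r)$ for every forward root $r$.
Algorithm~\ref{alg:sweep} computes $\alpha$.
\end{theorem}

\begin{proof}
Let $v\in\Fw(c)$.
The claim is that each $x\in\Fw(v)$ lies in $\Fw(c)$, with $\varphi_{c,x}=\varphi_{v,x}\circ\varphi_{c,v}$.
This is clear for $x=v$; continue by induction in topological order.
For $x\ne v$, the in-neighbors of $x$ lie in $\Fw(c)$ by induction.
The input parameters that $\theta\in R_c$ presents to $x$ are those presented by $\varphi_{c,v}(\theta)\in R_v$.
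So exactly one tuple agrees with them, namely $\varphi_{v,x}(\varphi_{c,v}(\theta))$.

It follows that $v\in\Fw(\alpha(c))$, so $\alpha(v)$ is no later than $\alpha(c)$.
For the other direction, take a path from $c$ to $v$, using (P1).
If it contains $\alpha(v)$, then $\alpha(v)=c$, because $\alpha(v)$ is no later than $c$.
If it does not, (P2) gives $c\in\Fw(\alpha(v))$.
In both cases $\alpha(c)$ is no later than $\alpha(v)$, and so the two are equal.

Taking $c=\alpha(v)$ shows that $\alpha(v)$ is a root.
Taking $c=r$ gives $\Fw(r)\subseteq\alpha^{-1}(r)$, and the reverse inclusion holds by definition.
Consequently $\alpha(v)\ne v$ exactly when $v\in\Fw(r)\setminus\{r\}$ for some root $r$.
By induction in topological order, this is what the algorithm tests.
\end{proof}

\begin{theorem}\label{thm:sweeptime}
Algorithm~\ref{alg:sweep} makes at most one rule evaluation per block.
It takes time $\Oh(|E|)$ for group, finite, and affine rules, and $\Oh(|E|+L)$ for routing rules.
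The same holds on the reversed graph.
\end{theorem}

\begin{proof}
At each port $p$, store the parameter of $p$ as a function $h_p$ of the tuple at the root $r$.
In each case below, the initial functions at a root are read directly from its rule.

\emph{Group rules.}
Parametrize $R_r$ by $\Theta$, so that each $h_p$ is a group element.
By faithfulness, the evaluation succeeds exactly when $g_p^{-1}h_p$ is the same element $h$ for all input ports $p$.
An output port $q$ then receives $g_qh$.

\emph{Finite rules.}
The set $R_r$ has bounded size, also when it is an identity rule with many ports.
Store $h_p$ as a table, and try all pairs of tuples in $R_r\times R_v$.

\emph{Affine rules.}
The space $R_r$ has bounded dimension, so $h_p$ is an affine map given by a matrix of bounded size.
At an identity rule, compare the input matrices and copy one to the outputs.
At any other rule, the evaluation succeeds exactly when the projection of $R_v$ to its input ports is injective and its image contains the image of the joint input map.
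Gaussian elimination on a system of bounded size decides this and gives the output maps.

\emph{Routing rules.}
A tuple of $R_r$ is a free choice of one value per class.
Store, for each coordinate of $p$, the class of $R_r$ that it copies.
There are at least two possible values, so the evaluation succeeds exactly when each class of $R_v$ contains an input coordinate and all its input coordinates copy the same class of $R_r$.
Its output coordinates then copy that class.

The work is constant per port in the first three cases and constant per coordinate in the last.
All four classes are invariant under exchanging inputs and outputs.
\end{proof}

\subsection*{Find cores}

\begin{algorithm}[h]
\caption{$(\up,\dn)\gets find\_cores(\alpha,\omega)$}
\begin{algorithmic}[1]
\State number the blocks $a$ with $\alpha(\omega(a))=a$ as $a_1,\dots,a_K$
\State give the number $k$ also to $z_k=\omega(a_k)$
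\For{each block $v$}
  \State \textbf{if} $\alpha(v)$ is some $a_k$ \textbf{then} $\up(v)\gets k$
  \State \textbf{if} $\omega(v)$ is some $z_k$ \textbf{then} $\dn(v)\gets k$
\EndFor
\State \Return $(\up,\dn)$
\end{algorithmic}
\end{algorithm}

The key property is that nothing is lost by moving a center to a block that determines it.
This holds even when the rules are neither injective nor surjective.

\begin{theorem}\label{thm:exchange}
If $c\in H(r)$, then $H(c)\subseteq H(r)$.
\end{theorem}

\begin{proof}
By mirror symmetry, assume $c\in\Fw(r)$.
Theorem~\ref{thm:roots} gives $\Fw(c)\subseteq\Fw(r)$, so it remains to treat $\Bw(c)$.

Suppose that $r\notin\Bw(c)$.
By (P1), each $u\in\Bw(c)$ has a path to $c$ inside $\Bw(c)$.
This path avoids $r$, so $u\in\Fw(r)$ by (P2).

Now suppose that $r\in\Bw(c)$.
For $\theta\in R_r$ write $\theta'=\varphi_{r,c}(\theta)$.
The first claim is that
\begin{equation}\label{eq:back}
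\psi_{c,x}(\theta')=\varphi_{r,x}(\theta)\qquad\text{for all }x\in\Fw(r)\cap\Bw(c)\text{ and }\theta\in R_r .
\end{equation}
Use induction in reverse topological order; the case $x=c$ is the definition of $\theta'$.
Let $x\ne c$, and consider any out-arc $x\to y$.
Then $y\in\Bw(c)$.
Since $y$ is a strict descendant of $r$, a path from $y$ to $c$ avoids $r$, and (P2) gives $y\in\Fw(r)\setminus\{r\}$.
By the definition of $\varphi_{r,y}$, the tuple $\varphi_{r,x}(\theta)$ agrees on this arc with $\varphi_{r,y}(\theta)$, which is $\psi_{c,y}(\theta')$ by induction.
But $\psi_{c,x}(\theta')$ is the only tuple of $R_x$ with this property on all out-arcs.
So \eqref{eq:back} holds, and in particular $\psi_{c,r}(\theta')=\theta$.

The second claim is that every $u\in\{r\}\cup(\Bw(c)\setminus\Fw(r))$ satisfies
\[
u\in\Bw(r)\qquad\text{and}\qquad\psi_{r,u}(\theta)=\psi_{c,u}(\theta')\quad\text{for all }\theta\in R_r .
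\]
The case $u=r$ has just been shown; again continue in reverse topological order.
Any other such $u$ lies in $\Bw(c)\setminus\{c\}$, so it has out-arcs, all unforced and ending in $\Bw(c)$.
None ends in $\Fw(r)\setminus\{r\}$, since that would put $u$ in $\Fw(r)$.
The induction hypothesis therefore applies to all out-neighbors of $u$.
The output parameters that $\theta$ presents to $u$ from $r$ are thus those that $\theta'$ presents from $c$.
Exactly one tuple agrees with them, namely $\psi_{c,u}(\theta')$.
Hence $\Bw(c)\subseteq\Fw(r)\cup\Bw(r)$.
\end{proof}

\begin{theorem}\label{thm:cores}
Put $H_k=H(z_k)$.
\begin{enumerate}
\item A block $v$ lies in $H_k$ if and only if $\up(v)=k$ or $\dn(v)=k$.
\item Every block lies in some $H_k$.
\item The blocks $a_k$ and $z_k$ have $\up=\dn=k$, and so are pinned to $k$.
\item Let $u\to v$ be an arc. If $v$ is free, then $\up(u)=\up(v)$. If $u$ is free, then $\dn(v)=\dn(u)$.
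\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $z_k\in\Fw(a_k)$ and $a_k\in\Bw(z_k)$, Theorem~\ref{thm:exchange} gives $H(a_k)=H(z_k)$.
Together with $\Fw(z_k)\subseteq\Fw(a_k)$, this yields
\[
H_k=\Fw(a_k)\cup\Bw(z_k)=\alpha^{-1}(a_k)\cup\omega^{-1}(z_k).
\]

(2) Given $v$, choose $c$ with $v\in H(c)$ and $|H(c)|$ as large as possible.
Put $a=\alpha(c)$ and $z=\omega(a)$.
Theorem~\ref{thm:exchange} gives $H(c)\subseteq H(a)\subseteq H(z)$, and by the choice of $c$ these sets are equal.
So $z\in H(a)$.
As $z$ is a descendant of $a$, it lies in $\Fw(a)$, and $\alpha(z)=\alpha(a)=a$.
Thus $(a,z)$ is a core and $v\in H(z)$.

(3) The map $\alpha$ sends both blocks to $a_k$, and $\omega$ sends both to $z_k$.

(4) If $v$ is free and $\up(v)=k$, then $v\in\Fw(a_k)\setminus\{a_k\}$ by (3).
Hence $u\in\Fw(a_k)$.
The other statement is the mirror image.
\end{proof}

\subsection*{Assign blocks}

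\begin{algorithm}[h]
\caption{$X\gets assign\_blocks(D,\up,\dn,w)$}\label{alg:assign}
\begin{algorithmic}[1]
\State $\Phi\gets$ the set of free blocks; \quad $Y\gets\emptyset$
\If{$d(v)<0$ for some $v\in\Phi$}
  \State create a network on $\Phi\cup\{s,t\}$; \quad $M\gets1+\sum_{v\in\Phi}|d(v)|$
  \State for each $v\in\Phi$ with $d(v)<0$, add $s\to v$ with capacity $-d(v)$
  \State for each $v\in\Phi$ with $d(v)>0$, add $v\to t$ with capacity $d(v)$
  \State for each arc $u\to v$ of $D$ inside $\Phi$, add $v\to u$ with capacity $M$
  \State $Y\gets$ the free blocks on the $s$-side of a minimum $s$--$t$ cut
\EndIf
\State \Return $X_Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:structure}
The closed sets describe all minimum placements.
\begin{enumerate}
\item For every closed $Y$, the set $X_Y$ is an admissible placement with $K$ regions, which have centers $z_1,\dots,z_K$.
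\item Every admissible placement $X$ contains $X_Y$ for some closed $Y$.
\item Every admissible placement has at least $K$ regions, with equality exactly for the placements $X_Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $S_k$ be the set of blocks that receive label $k$.
By Theorem~\ref{thm:cores}, $z_k\in S_k\subseteq H(z_k)$.
So $S_k=U\cup W$ with $U=S_k\cap\Bw(z_k)$ and $W=S_k\cap\Fw(z_k)$.

Consider an arc $u\to v$ with $u\in U\setminus\{z_k\}$.
Both ends lie in $\Bw(z_k)$, so $\dn(u)=\dn(v)=k$.
Suppose that $v\notin S_k$.
Then $v\in Y$ and $\up(v)=j\ne k$.
By Theorem~\ref{thm:cores}(4), $\up(u)=j$, so $u$ is free.
Since $Y$ is closed, $u\in Y$, and $u$ has label $j$, a contradiction.
Thus $v\in U$.

Consider an arc $u\to v$ with $v\in W\setminus\{z_k\}$.
Both ends lie in $\Fw(z_k)\subseteq\Fw(a_k)$, so $\up(u)=\up(v)=k$.
Suppose that $u\notin S_k$.
Then $u$ is free, $u\notin Y$, and $\dn(u)=j\ne k$.
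By Theorem~\ref{thm:cores}(4), $\dn(v)=j$, so $v$ is free.
Its label is $k$, so $v\in Y$, which contradicts closedness.
Thus $u\in W$.

Every block of $S_k$ therefore reaches $z_k$, or is reached from it, inside $S_k$.
No arc leads from $W$ to $U$, so each arc inside $S_k$ is of one of the two kinds just considered, and is unforced by the definition of the cones.
Hence $X_Y$ contains all forced arcs and its regions are the sets $S_k$.
By Theorem~\ref{thm:shape}, $z_k$ is a center of $S_k$.

(2) Choose a center $c$ in each region $S$ of $X$.
Give all blocks of $S$ the label $k=\dn(c)$ if this is defined, and $k=\up(c)$ otherwise.
Then $c\in H_k$, and Theorems~\ref{thm:shape} and~\ref{thm:exchange} give $S\subseteq H(c)\subseteq H_k$.
By Theorem~\ref{thm:cores}(1), each block $v$ has received $\up(v)$ or $\dn(v)$.
Let $Y$ be the set of free blocks that received $\up$.
Labels are constant on regions, so $X_Y\subseteq X$.

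To see that $Y$ is closed, consider an arc $u\to v$ with $u$ free and $v\in Y$.
Let $c$ be the chosen center of the region of $v$.
If the arc were in $X$, then $v$ would be an entry, and Theorem~\ref{thm:shape} would give $v\in\Bw(c)$.
Then $\omega(c)=\omega(v)$, so $\dn(c)=\dn(v)$ would be defined and would be the label of $v$.
This contradicts $v\in Y$.
So the arc is not in $X$, and $u$ has the label $\up(v)$, which equals $\up(u)$ by Theorem~\ref{thm:cores}(4).
Hence $u\in Y$.

(3) If $X\supseteq X_Y$, the regions of $X$ refine the $K$ regions of $X_Y$.
If $X$ also has $K$ regions, the two partitions coincide.
By Theorem~\ref{thm:shape}, no arc of $X$ lies inside a region, so $X=X_Y$.
\end{proof}

\begin{theorem}\label{thm:cost}
Every closed set $Y$ satisfies
\begin{equation}\label{eq:cost}
w(X_Y)=w(X_\emptyset)+\sum_{v\in Y}d(v).
\end{equation}
Algorithm~\ref{alg:assign} returns a cheapest admissible placement, using $\Oh(|E|)$ time and at most one minimum cut on $\Oh(|E|)$ arcs.
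\end{theorem}

\begin{proof}
Write $[\,\cdot\,]$ for an indicator.
For an arc $m$ from $u$ to $v$, the claim is that
\[
[m\in X_Y]-[m\in X_\emptyset]=[u\in Y]-[v\in Y].
\]
If both ends are pinned, both sides vanish.
The other cases follow from Theorem~\ref{thm:cores}(4).
\begin{itemize}
\item If only $v$ is free, then $u$ has label $\up(v)$. So $m\in X_Y$ exactly when $v\notin Y$.
\item If only $u$ is free, then $v$ has label $\dn(u)$. So $m\in X_Y$ exactly when $u\in Y$.
\item If both are free, they have the same $\up$ and the same $\dn$. So $m\in X_Y$ exactly when just one of them is in $Y$, and by closedness that one is $u$.
\end{itemize}
Multiplying by $w(m)$ and summing over the arcs gives \eqref{eq:cost}.

Costs are nonnegative, so by Theorem~\ref{thm:structure}(2) some $X_Y$ is a cheapest admissible placement.
It thus suffices to minimize the total excess of a closed set.
If no free block has negative excess, $Y=\emptyset$ does so.
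Otherwise consider the cut with $s$-side $\{s\}\cup Y$ in the network, which is that of Picard~\citep{picard}.
If $Y$ is not closed, its capacity is at least $M$.
If $Y$ is closed, its capacity is
\[
\sum_{v\in Y}d(v)+\sum_{v\in\Phi:\,d(v)<0}|d(v)|<M .
\]
A minimum cut therefore gives a closed set of least total excess.
The network has $\Oh(|E|)$ arcs by Theorem~\ref{thm:size}.
\end{proof}

\subsection*{Lower bounds}

\begin{theorem}\label{thm:sweepsneeded}
Computing $\alpha$, and computing $\omega$, each reduce in linear time to finding an admissible placement with the fewest regions.
The reductions add only operators with identity rules.
\end{theorem}

\begin{proof}
Call the blocks of the given instance \emph{old}.

For $\alpha$, attach a new sink of matching type to every output port.
This leaves $\alpha$ unchanged on old blocks.
Each fan-out block $f$ is now a backward root.
Indeed, if $f\in\Bw(c)$ with $c\ne f$, then its new sink lies in $\Bw(c)$ and must equal $c$.
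But the old consumers of $f$ would also lie in $\Bw(c)$, and they do not reach that sink.
So for each old block $v$, the block $\omega(v)$ is $v$ or a fan-out block fed directly by $v$.
In either case it lies in $\Fw(v)$, and
\begin{equation}\label{eq:pin}
\alpha(\omega(v))=\alpha(v).
\end{equation}
Applied to the old block $r=\alpha(v)$, this shows that $r=a_k$ for some $k$, so $\up(v)=k$.
If $\dn(v)=j$ is defined, \eqref{eq:pin} gives $a_j=a_k$.
Thus $v$ is pinned to $k$.
By Theorem~\ref{thm:structure}(3), in any minimum placement two old blocks share a region exactly when they have the same value of $\alpha$.
That value is the first old block of the region.

For $\omega$, use \emph{joins}: operators with two inputs, one output, and an identity rule, whose second input comes from a new private source.
Insert a join directly after every output port and directly before every input port, with the type of that port.
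Identify the old fan-out block of an output port with the fan-out block of the join after it.
Each old arc becomes a path whose inner blocks are new and include a join.
Only the first arc of this path can be forced, and it is forced exactly when the old arc was.

Each new block has an identity rule and a single out-arc, which is unforced.
It therefore lies in the backward cone of its out-neighbor and passes the parameter on unchanged.
So no new block is a backward root, and $\omega$ is unchanged on old blocks.
Each join is a forward root, because neither its private source nor that source's fan-out block reaches its other in-neighbor.
If an old block $v$ has $\alpha(v)\ne v$, then by (P2) the block $\alpha(v)$ lies on the path of new blocks from a join to $v$.
Hence $\alpha(v)\in\Bw(v)$ for every old $v$, and $\omega(\alpha(v))=\omega(v)$.
This is the mirror image of \eqref{eq:pin}, and the argument concludes as before.
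\end{proof}

\begin{theorem}\label{thm:cutneeded}
Directed minimum $s$--$t$ cut with integer capacities reduces in linear time to finding a cheapest admissible placement.
The graph uses only sources, sinks, and concatenate, split, slice, and pad operators, all with identity rules on one type.
The cost of a marker is the length of its array.
\end{theorem}

\begin{proof}
Call a vertex of the network \emph{inner} if it is not $s$ or $t$, and call an arc inner if both its ends are.
Assume that there is an inner vertex and that there are no loops.
Let $\xi$ be the indicator of the $s$-side of a cut.
With capacities $\kappa_e$, the cut has capacity
\[
\sum_{e=(u,v)}\kappa_e\,\xi_u(1-\xi_v)
=\text{const}+\sum_{v\text{ inner}}\delta_v\,\xi_v-\sum_{e=(u,v)\text{ inner}}\kappa_e\,\xi_u\xi_v ,
\]
for integers $\delta_v$ computable in linear time.
Following Rhys~\citep{rhys}, form an acyclic graph $Q$ on the inner vertices and inner arcs.
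Each inner arc $e$ has its two ends as predecessors and has weight $\delta_e=-\kappa_e$.
Among the predecessor-closed subsets of $Q$ with a given set of inner vertices, one of least weight contains all inner arcs between them.
So a predecessor-closed subset of least weight yields a minimum cut.

Now build $G$ from one-dimensional arrays.
A source $x$ feeds a split $\sigma$, which sends one array of length $1$ to a private sink.
A concatenation $\tau$ receives one array of length $1$ from a private source and feeds a sink $o$.
For each $q\in Q$, add a concatenation, followed by a slice or pad $N_q$, followed by a split.
For each arc $q\to q'$ of $Q$, send an array of length $1$ from the split of $q$ to the concatenation of $q'$.
Let $q$ have in-degree $i_q$ and out-degree $j_q$.
Its concatenation also receives an array of length $j_q+1+\max(0,-\delta_q)$ from $\sigma$.
Its split also sends an array of length $i_q+1+\max(0,\delta_q)$ to $\tau$.
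Thus $N_q$ changes the length by exactly $\delta_q$.

The private sink makes $\sigma$ a backward root, and the private source makes $\tau$ a forward root.
The blocks strictly between $\sigma$ and $\tau$ have $\alpha=x$ and $\omega=o$.
The cores are $(x,\sigma)$ and $(\tau,o)$, and the free blocks are exactly those strictly between $\sigma$ and $\tau$.
Every array has one consumer, so all free blocks have excess zero, except that $d(N_q)=\delta_q$.

A closed set $Y$ gives the predecessor-closed set $\{q:N_q\in Y\}$, whose weight is the total excess of $Y$.
Every predecessor-closed set arises in this way, by taking all free ancestors of its blocks $N_q$.
All costs are positive, so by Theorem~\ref{thm:structure}(2) every cheapest placement is some $X_Y$.
By \eqref{eq:cost}, reading off which $N_q$ share a region with $\sigma$ solves the cut instance.
\end{proof}

\begin{theorem}\label{thm:limits}
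The following variants are hard.
\begin{enumerate}
\item If rules may be graphs of functions given by Boolean circuits, deciding whether $K=1$ is coNP-hard.
\item Suppose that (C2) only requires each tuple at the center to have some agreeing extension to the region.
Then deciding whether one region suffices is NP-hard for a fixed list of finite rules.
\item Consider edge colorings of $\widehat G$ in which each block is monochromatic and each color spans a weakly connected subgraph with an absolute dominator.
Minimizing the number of colors is NP-hard, even with identity rules on one type.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first two parts, a single region requires $X=\emptyset$, by the last statement of Theorem~\ref{thm:shape}.

(1) Let $f\colon\{0,1\}^n\to\{0,1\}$ be a circuit.
A source with parameter set $\{0,1\}^n$ feeds two unary operators, whose rules are the graphs of $f$ and of the zero function.
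Both feed a final block with two inputs, no outputs, and the identity rule on $\{0,1\}$.
By (C1), a center is the source, its fan-out block, or the final block.
The final block fails (C2) for the parameter $1$.
The other two satisfy (C2) exactly when $f$ is unsatisfiable.

(2) Reduce from graph $3$-colorability~\citep{garey}.
A source with parameter set $\{*\}$ feeds one unary operator per vertex, with rule $\{*\}\times\{1,2,3\}$.
For each edge, the operators of its ends feed a two-input block whose rule requires different parameters.
The source satisfies (C1), and agreeing choices of tuples on the whole graph are exactly the proper $3$-colorings.

(3) Reduce from vertex cover in simple graphs of maximum degree three, which is NP-hard~\citep{garey}.
Order the vertices.
For each vertex create an operator with one single-input, single-output block per incident edge.
For each edge $uv$ with $u<v$, create a \emph{strand} that runs from a private source through its block at $u$ and its block at $v$ to a private sink.

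Given a vertex cover, color each strand by a covering endpoint $u$.
Strands of that color meet only at $u$, so their union is weakly connected and has $u$ on every entry-exit path.

Conversely, take a coloring, and consider the maximal monochromatic initial segment of a strand.
It starts at a private source.
Blocks are monochromatic, so it ends at the private sink or at a marker whose only out-edge has another color.
It is therefore an entry-exit path of its color and contains that color's absolute dominator.
So the absolute dominators meet every strand.
One that is not a vertex operator lies on a single strand; replace it by an endpoint of the corresponding edge.
The result is a vertex cover no larger than the number of colors.
\end{proof}

\section{Evaluation details}\label{app:eval}

Assume identity rules.
On the block graph, the algorithm of~\citep{spallanzani} acts as follows.
Its coloring step gives a block the color of its in-neighbors if they all have one color and no in-arc is forced, and a new color otherwise.
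Its color classes are thus the sets $\Fw(r)$ for the forward roots $r$.
Its coalescence step visits these classes in reverse topological order.
It merges a class into another, possibly already enlarged, class if every block of the first has an out-arc and all arcs leaving the first are unforced and enter the second.

The pseudocode in~\citep{spallanzani} tests exits on operators instead of blocks.
The two tests differ only when one color meets an operator both in a block with outputs and in a block without outputs.
This does not occur in the examples of Section~3.

\begin{theorem}\label{thm:greedy}
The procedure just described returns $X_\Phi$, where $\Phi$ is the set of all free blocks.
\end{theorem}

\begin{proof}
An arc between different color classes ends at a forward root.
The claim, by induction along the coalescence order, is that $\Fw(r)$ stays in place if $r$ is some $a_k$, and is otherwise merged into the class of $a_{\dn(r)}$.

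Suppose that $r$ is no $a_k$, and put $j=\dn(r)$.
Theorem~\ref{thm:exchange} gives $\Fw(r)\subseteq H_j$.
Since $\up$ is undefined on $\Fw(r)$, Theorem~\ref{thm:cores} gives $\Fw(r)\subseteq\Bw(z_j)\setminus\{z_j\}$.
So every block of the class has out-arcs, all are unforced, and those leaving the class end at roots with $\dn=j$.
By induction these roots lie in the class of $a_j$, and the merge takes place.

Suppose that $r=a_k$ and that $\Fw(r)$ is merged into another class.
By induction, that class contains some $a_j$ with $j\ne k$, and all its forward roots lie in $\Bw(z_j)$.
Rule evaluations always succeed under identity rules.
So the merge condition, applied in reverse topological order, gives $\Fw(a_k)\subseteq\Bw(z_j)$.
Then $\dn(a_k)=j$, contrary to Theorem~\ref{thm:cores}(3).

In the end each block has its label $\up$ if that is defined, and its label $\dn$ otherwise.
This is the labeling for $Y=\Phi$.
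\end{proof}

If no free block has negative excess, \eqref{eq:cost} is largest at $Y=\Phi$ and smallest at $Y=\emptyset$.
With Theorem~\ref{thm:structure}(3), this gives the comparison stated in Section~3.

For the six-operator example, give all ports one type.
A source $x$ of $n$ items feeds a sink and an operator $e$ that expands its input $N$-fold.
A concatenation $c$ reads the outputs of $e$ and of a second source, and feeds a sink $o$.
Write $f_x$ and $f_e$ for the fan-out blocks of $x$ and $e$.
The cores are $(x,f_x)$ and $(c,o)$.
The free blocks are $e$ and $f_e$, with excesses $(N-1)n$ and $0$.
The placement $X_\Phi$ is the single arc $f_e\to c$, which carries $Nn$ items.
Algorithm~\ref{alg:place} returns $X_\emptyset$, the single arc $f_x\to e$, which carries $n$ items.

\end{document}
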